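\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Inescapable Fades and the Diversity Order of Spatial Equalization in Wideband Fluid Antenna Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial equalization (SE) places the antennas of a wideband fluid antenna system (FAS) so that the weakest frequency is as strong as possible. The difficulty is that moving an antenna may only carry a deep fade to another frequency. This work asks how often a fade follows the antennas across the whole aperture, and answers by determining the diversity order of SE. The order is the same for any number of antennas from two upward, and is strictly smaller for one. First, for $L$ paths with fixed generic angles and delays, we prove that one antenna can always escape a null unless the channel consists of two paths of equal amplitude. Its diversity order is $L-3/2$, whereas two antennas attain $L$. Second, for uniformly random angles, the order falls to about $\sqrt{L}/2$ with one antenna and $\sqrt{L/2}$ with two. We obtain exact formulas, valid for $L\ge243$ and $L\ge2$, respectively. Third, under rich scattering, $M$ ports give order $M/2$ with one antenna and $M-1/2$ with two. On a continuous aperture, one antenna attains exactly half of the narrowband outage exponent and two antennas attain all of it.
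\end{abstract}

\begin{IEEEkeywords}
Fluid antenna system, spatial equalization, deep fading, outage probability, diversity order.
\end{IEEEkeywords}

\section{Introduction}
Reliable wireless links depend on diversity, which a fixed array obtains by adding antennas. The fluid antenna system (FAS)~\cite{wong} obtains it by moving one antenna among many ports. In flat Rayleigh fading this loses nothing, because one antenna attains a diversity order equal to the rank of the port covariance matrix~\cite{new,shen}. Recent work describes the behavior at finite signal-to-noise ratio (SNR) through effective spatial modes~\cite{wu}, and approximates the outage probability of a continuous aperture through level crossings~\cite{siri,wuzheng}. For a continuous aperture and a vanishing amplitude threshold $\delta$, the small-deviation theorem of~\cite{aurzada} gives an outage exponent of order $\log^2(1/\delta)/\log\log(1/\delta)$ for a flat band-limited spatial spectrum.

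For wideband FAS,~\cite{zhu} bounded the achievable rate when the movement region is arbitrarily large, and~\cite{hong} designed port selection rules for multicarrier transmission. Dong \emph{et al.}~\cite{dong} pointed out an effect with no narrowband counterpart: a fade can respond to a displacement of the antenna by sliding along the band. They proposed spatial equalization (SE), which chooses the positions that maximize the smallest combined gain in the band, and evaluated it by simulation.

Their observation raises a question. \emph{Can a fade follow the antennas wherever they go, and how much diversity does this cost?} The zeros of a complex wave in two variables are typically isolated points~\cite{nye}, so such a fade is rare, but the diversity order is determined by rare events. For a fixed array of $M$ antennas, the classical level-crossing rate~\cite{jakes} indicates the order $M-1/2$. To our knowledge, the order has not been determined when the positions are optimized. The outage event is then a nonconvex union over all curves along which the fade might travel, and the rank argument of flat fading does not apply.

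We answer the question in three parts, summarized in Table~\ref{tab:main}.
\begin{enumerate}
\item \textit{Fixed geometry}: In every $L$-path channel, two antennas come within a constant factor of a receiver that uses a different position at each frequency. For one antenna and generic geometry, the only inescapable fades are those of two equally strong paths. A quantitative form of this statement gives the order $L-3/2$.
\item \textit{Random angles}: When the angles of arrival (AoAs) are uniform, outage is dominated by paths that cluster near the axis of the aperture. The order grows like $\sqrt L$, and the second antenna multiplies it by $\sqrt2$ asymptotically.
\item \textit{Rich scattering}: One antenna attains half of the narrowband diversity, both with finitely many ports and on a continuous aperture. Two antennas attain the order of an array that occupies every port.
\end{enumerate}

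\begin{table*}[t]
\centering
\caption{Diversity order of SE. Here $\psi(x)\approx2\sqrt{x}$ is defined in \eqref{eq:psi}, and $\ell=\log(1/\delta)$.}
\label{tab:main}
\begin{tabular}{lccc}
\toprule
Channel & Narrowband & Wideband, one antenna & Wideband, $N\ge2$ antennas\\
\midrule
$L$ paths, fixed generic geometry & $L$ & $L-\frac32$ & $L$\\[2pt]
$L$ paths, random AoAs & $\frac12(\psi(L/2)+1)$ & $\frac14(\psi(L)+1)$ for $L\ge243$ & $\frac12\psi(L/2)$\\[2pt]
Rich scattering, $M$ ports & $M$ & $M/2$ & $M-\frac12$\\[2pt]
Rich scattering, whole aperture ($-\log$ outage) & $\ell^2/\log\ell$ & $\ell^2/(2\log\ell)$ & $\ell^2/\log\ell$\\
\bottomrule
\end{tabular}
\end{table*}

Several ideas come from other fields. The endpoint count in Theorem~\ref{th:two} follows Alon's argument for unions of intervals~\cite{alon}. The use of Ax's theorem~\cite{ax} to study zeros of exponential sums appears in~\cite{zilber}. Products of sinc functions serve as band-limited multipliers in~\cite{aurzada}. Square-root exponents caused by Vandermonde degeneracies are known in singular learning theory~\cite{aoyagi}. Apart from the row for random AoAs, the narrowband column of Table~\ref{tab:main} is included only for comparison.

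Section~II sets up the model. Section~III gives the deterministic results on inescapable fades, and Section~IV gives the diversity orders. Section~V evaluates the formulas and Section~VI concludes. The longer proofs are in the appendices.

\textit{Notation}: Vectors and matrices are bold, $j=\sqrt{-1}$, logarithms are natural, and $\sinc x=(\sin x)/x$. The measure of a set $E$ is $|E|$, and $[t^n]f$ is the $n$-th Taylor coefficient of $f$. The square root of the Gram determinant of $\bz_1,\dots,\bz_m$ is $\|\bz_1\wedge\dots\wedge\bz_m\|$. Positive constants $c,C$ may change from line to line and depend only on the nonrandom parameters of the model, never on $\delta$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$.

\section{System Model}
This section recalls the channel of~\cite{dong}, defines the outage of SE, and specifies three statistical models.

\subsection{Space-Frequency Channel}
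Let $\mathcal B=[\omega_-,\omega_+]$ be the band of absolute angular frequencies, with $\omega_->0$, center $\omega_c$ and width $B>0$. We take the speed of light to be one. The response at position $r\in[0,W]$ is
\begin{equation}
g(r,\omega)=\sum_{l=1}^L\alpha_le^{j\omega(rk_l+\tau_l)},\label{eq:g}
\end{equation}
where $L\ge2$, $k_l=\cos\theta_l$, $\theta_l\in[0,\pi]$ is the AoA, and $\tau_l\in[0,\tau_{\max}]$ is the delay. With $\bxi_l=(k_l,\tau_l)^T$ and $\bp=(x,y)^T$, we have
\begin{equation}
g(r,\omega)=G(r\omega,\omega),\qquad G(\bp)=\sum_l\alpha_le^{j\bp^T\bxi_l}.
\end{equation}
Thus port $r$ observes the planar field $G$ on the segment $\{(r\omega,\omega):\omega\in\mathcal B\}$, which we call its \emph{ray}.

\subsection{Outage of Spatial Equalization}
The port set $\mathcal R$ is the whole aperture $[0,W]$ unless stated otherwise. The receiver knows the channel and uses maximum ratio combining.

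\begin{definition}
The gain of SE with $N\ge1$ antennas is
\begin{equation}
\Gamma_N=\sup_{r_1,\dots,r_N}\ \min_{\omega\in\mathcal B}\Big(\sum_{n=1}^N|g(r_n,\omega)|^2\Big)^{1/2},
\end{equation}
where the $r_n\in\mathcal R$ are distinct. The narrowband gain is $\Gamma_0=\max_{r\in\mathcal R}|g(r,\omega_c)|$. For $N\ge0$, the outage probability and the diversity order are
\begin{equation}
P_N(\delta)=\Pr\{\Gamma_N\le\delta\},\quad d_N=\lim_{\delta\to0}\frac{\log P_N(\delta)}{\log\delta^2}.\label{eq:d}
\end{equation}
A channel has an \emph{inescapable fade} if $\Gamma_1=0$.
\end{definition}

Here $\delta^{-2}$ is proportional to the SNR, and we put $\ell=\log(1/\delta)$. An ideal receiver that picks a separate port for each frequency has gain $\Gamma_*=\min_\omega\max_r|g(r,\omega)|$. For $N\ge2$,
\begin{equation}
\Gamma_1\le\Gamma_2\le\Gamma_N\le\sqrt N\,\Gamma_*\le\sqrt N\,\Gamma_0.\label{eq:chain}
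\end{equation}

\subsection{Statistical Models}
{\bf Fixed geometry.} The $\bxi_l$ are fixed and the $\alpha_l$ are i.i.d.\ $\mathcal{CN}(0,1)$. The geometry is \emph{generic} if the $2L$ numbers $k_l,\tau_l$ are algebraically independent over $\mathbb Q$. Almost every geometry is generic.

{\bf Random angles.} The delays are fixed and distinct. The $\alpha_l$ are as above, and the $\theta_l$ are i.i.d.\ uniform on $[0,\pi]$, independently of $\ba$.

{\bf Rich scattering.} $G$ is the stationary circular Gaussian field whose spectral measure is the law of $(\cos\theta,\tau)$, with $\theta$ and $\tau$ independent and uniform on $[0,\pi]$ and $[0,\tau_{\max}]$. This is the normalized limit of \eqref{eq:g} as $L\to\infty$, and its spatial correlation is that of Jakes' model.

\begin{remark}[Discrete subcarriers]
Replacing $\mathcal B$ by $K$ equally spaced subcarriers raises $\Gamma_N$ by at most $\sqrt N B\max|\partial_\omega g|/K$. In all three models $\Pr\{\max|\partial_\omega g|>\ell\}\le Ce^{-c\ell^2}$, which is negligible against every outage probability below. All our exponents therefore hold when $K\ge\ell/\delta$. They do not describe the limit $\delta\to0$ with $K$ fixed, in which a narrow notch can fall between two subcarriers.
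\end{remark}

\section{Inescapable Fades}
Both results of this section are deterministic.

\subsection{Two Antennas}
We use an elementary fact. If two finite unions of closed intervals intersect, then one of them contains the left endpoint of a component of the other. We call this the \emph{endpoint property}.

\begin{theorem}[Two antennas suffice]\label{th:two}
There is $c>0$, depending only on $L$, $W$, $\mathcal B$ and $\tau_{\max}$, such that every channel \eqref{eq:g} satisfies
\begin{equation}
c\,\Gamma_*\le\Gamma_N\le\sqrt N\,\Gamma_*\qquad(N\ge2).
\end{equation}
\end{theorem}
\textit{Proof}: Let $E(r)=\{\omega\in\mathcal B:|g(r,\omega)|\le\Gamma_2\}$. These sets intersect pairwise. By (T1) in Appendix~\ref{app:pre}, each has at most $D$ components, where $D$ depends only on the listed parameters. Put $F(\omega)=\{r:\omega\in E(r)\}$. Integrating the endpoint property over all pairs of positions gives
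\[
W^2\le2\int_0^W\sum_{\omega}|F(\omega)|\,dr\le2DW\sup_\omega|F(\omega)|,
\]
where the sum runs over the left endpoints of $E(r)$. Hence $|F(\omega_0)|\ge W/(3D)$ for some $\omega_0$.

The Tur\'an--Nazarov inequality~\cite{nazarov} states that a sum $f$ of $L$ exponentials with real frequencies satisfies $\sup_I|f|\le(C_0|I|/|F|)^{L-1}\sup_F|f|$ for any interval $I$ and measurable $F\subset I$, with an absolute constant $C_0$. Applied to $g(\cdot,\omega_0)$, it gives $\Gamma_*\le(3C_0D)^{L-1}\Gamma_2$. Now use \eqref{eq:chain}. $\hfill\blacksquare$

So two antennas fail only if one frequency fades on the entire aperture. If the two must be at least $s<W$ apart, the same proof applies with $(W-s)^2$ in place of $W^2$.

\subsection{One Antenna}
For $a\ne b$, define the set of balanced two-path channels
\[
\mathcal Z_{ab}=\{\ba:|\alpha_a|=|\alpha_b|,\ \alpha_l=0\text{ for }l\ne a,b\},
\]
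and let $\mathcal Z=\bigcup_{a\ne b}\mathcal Z_{ab}$. Call the pair $a,b$ \emph{resolvable} if $|\tau_a-\tau_b|\ge2\pi/B+2W$. At every port, the relative phase of such a pair makes a full turn across the band. Hence every channel in $\mathcal Z_{ab}$ has an inescapable fade. The next theorem shows that three or more generic paths never produce one, however their gains are tuned.

\begin{theorem}[Classification]\label{th:class}
For every generic geometry there is $c>0$ such that
\begin{equation}
\Gamma_1(\ba)\ge c\,\dist(\ba,\mathcal Z)\quad\text{for all }\ba\in\mathbb C^L.\label{eq:lin}
\end{equation}
\end{theorem}
\textit{Proof}: \textit{An inescapable fade is a curve of zeros of $G$. Ax's theorem forces the curve to be straight, and on a straight line only one pair of paths can cancel. A first-order expansion then gives the linear bound. The details are in Appendix~\ref{app:class}.} $\hfill\blacksquare$

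\begin{remark}
Some assumption on the geometry is needed. If $k_l=\gamma\tau_l$ for all $l$, then $g(r,\omega)=g(0,(1+\gamma r)\omega)$. For small $\gamma W$, any null at $(0,\omega_c)$ is then inescapable, whatever the value of $L$.
\end{remark}

\section{Diversity Order of Spatial Equalization}
\subsection{Fixed Geometry}
\begin{theorem}\label{th:fixed}
For a generic geometry with at least one resolvable pair, as $\delta\to0$,
\[
P_1(\delta)\asymp\delta^{2L-3},\qquad P_N(\delta)\asymp P_0(\delta)\asymp\delta^{2L}\quad(N\ge2).
\]
\end{theorem}
\textit{Proof}: We have $\dist(\ba,\mathcal Z_{ab})^2=\frac12(|\alpha_a|-|\alpha_b|)^2+\sum_{l\ne a,b}|\alpha_l|^2$. This is at most $\delta^2$ with probability $\asymp\delta^{1+2(L-2)}$, so Theorem~\ref{th:class} gives the upper bound on $P_1$. The lower bound holds because $\Gamma_1$ is $\sqrt L$-Lipschitz in $\ba$ and vanishes on $\mathcal Z_{ab}$ for the resolvable pair.

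Since the $k_l$ are distinct, $\Gamma_*$ and $\Gamma_0$ are positive for $\ba\neq\mathbf 0$. By continuity and homogeneity, both are $\asymp\|\ba\|$. Theorem~\ref{th:two} completes the proof. $\hfill\blacksquare$

\subsection{Random Angles}
For $x>0$, let $m(x)$ be the positive integer $m$ with $m(m-1)<x\le m(m+1)$, and put
\begin{equation}
\psi(x)=\frac{x}{m(x)}+m(x).\label{eq:psi}
\end{equation}
Then $0\le\psi(x)-2\sqrt x\le1/m(x)$.

\begin{theorem}[Square-root law]\label{th:random}
With random angles, for all $L\ge2$ and $N\ge2$,
\begin{equation}
d_0=\frac{\psi(L/2)+1}{2},\qquad d_N=\frac{\psi(L/2)}{2}.\label{eq:dN}
\end{equation}
For all $L\ge243$,
\begin{equation}
d_1=\frac{\psi(L)+1}{4}.\label{eq:d1}
\end{equation}
For every $L\ge10$, the lower and upper limits in \eqref{eq:d} for $N=1$ lie between $\frac14(\psi(L-3m(L))+1)$ and $\frac14(\psi(L)+1)$.
\end{theorem}
\textit{Proof}: \textit{All the $k_l$ lie within $\delta^{1/m}$ of $1$ with probability $\asymp\delta^{L/(2m)}$. In that event only $m$ Taylor coefficients of the complex fade frequency, as a function of $r$, matter. One antenna fails if they are nearly real, and two antennas fail if the nonconstant ones are also nearly zero. The main work is to show that no other arrangement of the angles, and no other fade curve, is more likely. See Appendix~\ref{app:random}.} $\hfill\blacksquare$

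Theorem~\ref{th:fixed} applies to almost every realization of generic delays and angles with a resolvable pair. Its constants are not uniform, which is why averaging over the angles changes the order. The threshold $243$ comes from our estimates, and we have not determined $d_1$ exactly below it.

\subsection{Rich Scattering}
\begin{theorem}[Halving law]\label{th:rich}
Assume rich scattering.
\begin{enumerate}
\item[(a)] If $\mathcal R$ consists of any $M$ distinct ports, then
\[
d_1=M/2,\qquad d_N=M-\tfrac12\quad(2\le N\le M).
\]
\item[(b)] If $\mathcal R=[0,W]$ and $N\ge2$, then as $\delta\to0$,
\begin{gather*}
-\log P_1(\delta)\sim\frac{\ell^2}{2\log\ell},\\
-\log P_N(\delta)\sim-\log P_0(\delta)\sim\frac{\ell^2}{\log\ell}.
\end{gather*}
\end{enumerate}
\end{theorem}
\textit{Proof}: \textit{We expose the ports one at a time. With one antenna, each port may fade at its own frequency and contributes one real constraint. With two, the ports can be ordered so that each fades at a frequency determined by its predecessor, and it then contributes two. See Appendix~\ref{app:rich}.} $\hfill\blacksquare$

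The case $N=M$ of part (a) is a fixed array on all ports. Two movable antennas therefore attain the same order as $M$ fixed ones, while one movable antenna needs $2M-1$ ports to do so.

\section{Numerical Examples}
Table~\ref{tab:num} evaluates Theorem~\ref{th:random}. Its first two rows use the path numbers simulated in~\cite{dong}. Even where $d_1$ is only bracketed, the bounds separate one antenna from two. The entries are values of the formulas, and no simulation is involved. They are limiting slopes, and the theorems do not specify the SNR at which these slopes become visible.

\begin{table}[ht]
\centering
\caption{Diversity orders with random AoAs}
\label{tab:num}
\begin{tabular}{cccc}
\toprule
$L$ & Narrowband & One antenna & $N\ge2$\\
\midrule
40 & 5.00 & between 2.60 and 3.42 & 4.50\\
80 & 6.83 & between 3.89 and 4.73 & 6.33\\
400 & 14.64 & 10.25 & 14.14\\
1000 & 22.86 & 16.06 & 22.36\\
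\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We determined how much reliability a wideband FAS loses because fades slide in frequency. In all three scattering models, a single antenna has a strictly smaller outage exponent than in the narrowband case. A second antenna attains the exponent of ideal per-frequency port selection, and further antennas do not improve it. These conclusions concern the worst-frequency gain that SE optimizes, without coding across the band. Two questions remain open: (i) the exact one-antenna order for random AoAs with $L<243$, and (ii) the order for a fixed geometry when the number of ports is comparable to $L$.

\appendices
\section{Preliminaries}\label{app:pre}
We call a set or function \emph{definable} if it is globally subanalytic. This class contains polynomials and analytic functions restricted to compact boxes, and it is closed under Boolean operations, composition and quantification over real variables. In particular, \eqref{eq:g} is definable jointly in all its arguments. A definable family is the collection of fibers of one definable set. We use the following facts from~\cite{dries} and~\cite[Ch.~5]{yomdin}. All bounds are uniform over a definable family.
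\begin{itemize}
\item[(T1)] The number of connected components is bounded. An infinite definable set contains a nonconstant analytic arc.
\item[(T2)] Given $m$, the domain of a real function of one variable splits into a bounded number of points and open intervals. On each interval the function is $C^m$ and its derivatives of orders $0,\dots,m$ are monotone.
\item[(T3)] For $h'\le h$, the part of a set of dimension at most $q$ inside a cube of side $h$ is covered by $O((h/h')^q)$ cubes of side $h'$.
\end{itemize}

\section{Proof of Theorem~\ref{th:class}}\label{app:class}
\subsection{Exact Fades}
Ax's theorem~\cite{ax} states the following. If $f_1,\dots,f_n\in\mathbb C[[t]]$ are linearly independent over $\mathbb Q$ modulo constants, then the field generated by the $f_i$ and the $e^{f_i}$ has transcendence degree at least $n+1$ over $\mathbb C$.

Let $\ba\ne\mathbf 0$ and $\Gamma_1(\ba)=0$. We show that $\ba\in\mathcal Z$. The rays are disjoint and each contains a zero of $G$. By (T1), $G$ vanishes on a nonconstant real analytic arc $\bp(t)$. Relabel so that the support of $\ba$ is $\{1,\dots,s\}$, and suppose $s\ge3$. Put $f_l=j\bp(t)^T(\bxi_l-\bxi_1)$ and $z_l=e^{f_l}$. The equation $G=0$ and its conjugate read
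\[
\alpha_1+\sum_{l=2}^s\alpha_lz_l=0,\qquad\bar\alpha_1+\sum_{l=2}^s\bar\alpha_lz_l^{-1}=0.
\]
The first defines an affine space of dimension $s-2$. The second does not hold identically on it, because $z_2$ can tend to zero there while the other coordinates stay away from zero. So the $z_l$ have transcendence degree at most $s-3$. The $f_l$ are linear in the two coordinates of $\bp$, so the total degree is at most $s-1$.

By Ax's theorem with $n=s-1$, a nontrivial rational combination of the $f_l$ is constant. The corresponding combination of the $\bxi_l-\bxi_1$ is nonzero by genericity. Hence the arc lies on a line, with direction $\mathbf v$ say, and $G$ vanishes on that whole line. Exponentials with distinct frequencies are independent, so each of the values $\mathbf v^T\bxi_1,\dots,\mathbf v^T\bxi_s$ occurs at least twice. As $s\ge3$, two different pairs of paths have parallel differences, which contradicts genericity.

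Therefore $s\le2$. The existence of a zero then forces $s=2$ and $|\alpha_1|=|\alpha_2|$.

\subsection{Approximate Fades}
Suppose \eqref{eq:lin} fails. By homogeneity, there is a sequence of unit vectors $\ba\notin\mathcal Z$ with $\Gamma_1(\ba)/\dist(\ba,\mathcal Z)\to0$. A subsequence converges to a zero of $\Gamma_1$, which lies in some $\mathcal Z_{ab}$. Write $\alpha_a=(A+\beta)e^{j\phi_a}$ and $\alpha_b=(A-\beta)e^{j\phi_b}$, with $A\to1/\sqrt2$ and real $\beta\to0$. Let $\chi_\pm(\bp)=\frac12(\phi_a\pm\phi_b+\bp^T(\bxi_a\pm\bxi_b))$. Then
\begin{multline}
e^{-j\chi_+}G=2A\cos\chi_-+2j\beta\sin\chi_-\\
+\sum_{l\ne a,b}\alpha_le^{j(\bp^T\bxi_l-\chi_+)}.\label{eq:exp}
\end{multline}
Let $\eta$ be the norm of the vector $(\beta,(\alpha_l)_{l\ne a,b})$. Then $\eta\to0$ and $\dist(\ba,\mathcal Z)\le\sqrt2\eta$. Passing to a further subsequence, we may assume that the phases converge and that this vector divided by $\eta$ tends to a unit vector $(\nu_0,(\nu_l))$.

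Every ray contains a point where $|G|=o(\eta)$. Take the real part of \eqref{eq:exp}, and the imaginary part divided by $\eta$. In the limit, every ray contains a point where $\cos\chi_-=0$ and
\begin{equation}
2\nu_0\sin\chi_-+\Im\sum_{l\ne a,b}\nu_le^{j(\bp^T\bxi_l-\chi_+)}=0.\label{eq:first}
\end{equation}
Only finitely many of the lines $\cos\chi_-=0$ meet the rays. One of them therefore contains an infinite bounded set of these points, and \eqref{eq:first} holds along the whole line. Its direction $\mathbf v$ is orthogonal to $\bxi_a-\bxi_b$.

On this line the first term of \eqref{eq:first} is the constant $\pm2\nu_0$. The other terms have the frequencies $\pm\mathbf v^T(\bxi_l-\bxi_a)$, which are nonzero and distinct by genericity. Thus $\nu_0$ and all $\nu_l$ vanish, a contradiction. $\hfill\blacksquare$

\section{Proof of Theorem~\ref{th:random}}\label{app:random}
Constants in this appendix do not depend on $\bt$.

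\subsection{Lower Bounds on the Outage Probability}
Fix $1\le m<L$, put $\eta=\delta^{1/m}$, and write $k_l=1-\eta\kappa_l$. The vector $\bk$ has density $\gtrsim\eta^{L/2}$ on $(0,1)^L$. Moreover $|g(r,\omega)|=|\tilde g(\eta r,\omega)|$, where
\[
\tilde g(\rho,\omega)=\sum_l\alpha_le^{j\omega(\tau_l-\rho\kappa_l)}.
\]
Choose $\bk^0\in(0,1)^L$ such that the vectors $(\kappa_l^i)_l$, $0\le i<m$, and $(\tau_l)_l$ are linearly independent. It suffices that the $\kappa_l$ be distinct and that $\sum_l\tau_l/\prod_{l'\ne l}(\kappa_l-\kappa_{l'})\neq0$. This is possible because the sum has a pole at $\kappa_1=\kappa_2$. We can then choose $\ba^0$ with $\tilde g(\rho,\omega_c)=O(\rho^m)$ and $\partial_\omega\tilde g(0,\omega_c)\ne0$.

For $(\ba,\bk)$ near $(\ba^0,\bk^0)$ and small $\rho$, the implicit function theorem gives a complex zero $w(\rho)=\sum_iw_i\rho^i$ of $\tilde g(\rho,\cdot)$, analytic in all variables. At the base point $w=\omega_c+O(\rho^m)$, and its differential in $\ba$ is
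\[
dw\equiv-\,d\tilde g(\rho,\omega_c)/\partial_\omega\tilde g(\rho,\omega_c)\pmod{\rho^m}.
\]
The first $m$ coefficients of the numerator are independent linear forms, and the denominator is an invertible series. Thus $(\ba,\bk)\mapsto(w_0,\dots,w_{m-1})$ is a submersion at the base point. Within a small fixed neighborhood of it, consider three nested events.
\begin{enumerate}
\item $|\Im w_i|\le\eta^{m-i}$ for $0\le i<m$. Then $\Im w(\eta r)=O(\delta)$ for all $r\in[0,W]$, so $\Gamma_1\lesssim\delta$.
\item In addition, $|\Re w_i|\le\eta^{m-i}$ for $1\le i<m$. Then $w(\eta r)=\Re w_0+O(\delta)$, so $\Gamma_*\lesssim\delta$.
\item In addition, $|\Re w_0-\omega_c|\le\delta$. Then $\Gamma_0\lesssim\delta$.
\end{enumerate}
Their probabilities are at least $c\,\delta^{L/(2m)}$ times $\delta^{(m+1)/2}$, $\delta^{m}$ and $\delta^{m+1}$, respectively. Take $m=m(L)$ in the first case and $m=m(L/2)$ in the other two. This proves all the upper bounds on the diversity orders.

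\subsection{An Averaging Lemma}
\begin{lemma}\label{le:avg}
Let $x>0$, $m=m(x)$ and $\gamma\in\{1,2\}$. Suppose that $\eta(\bt)>0$ satisfies $\mathbb E\eta^{-b}<\infty$ for $0\le b<\gamma x/2$, and that
\[
\Pr\{\mathcal E_\delta\mid\bt\}\lesssim\big(\delta^n\eta^{-n(n-1)/2}\big)^\gamma\quad\text{for }n=m,\ m+1.
\]
Then $\Pr\{\mathcal E_\delta\}\le\delta^{\gamma(\psi(x)+1)/2-o(1)}$.
\end{lemma}
\textit{Proof}: The geometric mean of the two bounds, with weights $1-u$ and $u$, is $\delta^{\gamma(m+u)}\eta^{-\gamma(m(m-1)+2mu)/2}$. It is integrable for $0\le u<u_0$, where $u_0=(x-m(m-1))/(2m)\in(0,1]$. Finally, $m+u_0=(\psi(x)+1)/2$. $\hfill\blacksquare$

\subsection{Narrowband and Two Antennas}
Fix $\omega\in\mathcal B$. The function $g(\cdot,\omega)$ solves a monic linear differential equation of order $L$ with bounded constant coefficients. By compactness, its initial data at $r=0$ are $\lesssim\max_r|g(r,\omega)|$. Hence the event $\mathcal E_\delta=\{\max_r|g(r,\omega)|\le\delta\}$ implies
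\[
\Big|\sum_l\alpha_le^{j\omega\tau_l}k_l^i\Big|\lesssim\delta\qquad(0\le i<L).
\]
Using the first $n$ of these inequalities, $\Pr\{\mathcal E_\delta\mid\bt\}\lesssim\delta^{2n}/V_n^2$. Here $V_n$ is the largest absolute Vandermonde determinant of $n$ of the $k_l$. Taking the geometric mean over all $n$-subsets gives $V_n\ge\eta^{n(n-1)/2}$, where $\eta=V_L^{2/(L(L-1))}$.

The Selberg integral $\int_{[0,1]^L}\prod_l(t_l(1-t_l))^{a-1}\prod_{l<l'}|t_l-t_{l'}|^{2u}\,d\mathbf t$ converges for $a>0$ and $u>-\min\{1/L,a/(L-1)\}$~\cite{forrester}. The law of $\cos\theta$ corresponds to $a=1/2$, so $\mathbb E\eta^{-b}<\infty$ for $b<L/2$. Lemma~\ref{le:avg} with $\gamma=2$ and $x=L/2$ gives $\Pr\{\mathcal E_\delta\}\le\delta^{\psi(L/2)+1-o(1)}$, uniformly in $\omega$. This determines $d_0$.

If $\Gamma_*\le\delta$ and $\|\ba\|\le\ell$, then $\mathcal E_{2\delta}$ occurs at one of $O(\ell/\delta)$ equally spaced frequencies. Since $\Pr\{\|\ba\|>\ell\}\le Ce^{-c\ell^2}$, a union bound and Theorem~\ref{th:two} complete the proof of \eqref{eq:dN}.

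\subsection{One Antenna, Given the Angles}
Let $\mathcal Q_n$ be the set of polynomials
\[
Q(k,\tau)=n!\,j^{-n}\,[t^n]\Big(b(t)\,e^{j(tk+a(t)\tau)}\Big),
\]
where $a(t)=\sum_{i=1}^na_it^i$ is real and $b(t)=1+\sum_{i=1}^nb_it^i$ is complex. Each $Q$ is monic of degree $n$ in $k$ and has degree at most $n$ in $\tau$. Its coefficients of $k^{n-1},\dots,k^{n-p}$ depend only on the $3p$ real parameters in $(a_i,b_i)_{i\le p}$. Define
\[
\sigma_n(\bt)=\inf_{Q\in\mathcal Q_n}\max_l|Q(k_l,\tau_l)|.
\]

\begin{lemma}\label{le:cond}
For $1\le m\le L$, we have $\Pr\{\Gamma_1\le\delta\mid\bt\}\lesssim\delta^m/\Delta$, where $\Delta=\sigma_1\cdots\sigma_{m-1}$.
\end{lemma}
\textit{Proof}: Assume $\Delta>0$. Let $\phi_r(\ba)=\min_\omega|g(r,\omega)|$, let $\omega(r)$ be the smallest minimizer, and put $\bz(r)=(e^{j\omega(r)(rk_l+\tau_l)})_l$. These are definable in $(r,\ba,\bt)$. Let $\mathcal R_0=\{W\lambda^i:0\le i\le J\}$, where $\lambda=\omega_-/(2\omega_+)$ and $J$ is a large constant.

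\emph{Step 1: for each $\ba$, some $r_1,\dots,r_m\in\mathcal R_0$ satisfy}
\begin{equation}
\|\bz(r_1)\wedge\dots\wedge\bz(r_m)\|\gtrsim\Delta.\label{eq:wedge}
\end{equation}
Among the vectors $\bz(r)$, $r\in\mathcal R_0$, select a basis of their span with maximal volume, and extend it to a basis of $\mathbb C^L$. By Cramer's rule, on $\mathcal R_0$ the coordinates of $\bz(r)$ along the selected vectors have modulus at most one, and the other coordinates vanish.

The real and imaginary parts of all coordinates, together with $\omega(r)$, belong to a definable family that does not depend on $J$. By (T2), for large $J$ there are four consecutive points of $\mathcal R_0$ in an interval on which all these functions have monotone derivatives of orders $0,\dots,m$. By monotonicity, each function keeps its bound, or remains zero, between the outer two points. If $|f|\le A$ on an interval and $f'$ is monotone, then $|f'|\le2A/h$ at distance at least $h$ from its ends. By induction, all derivatives up to order $m$ are $O(1)$ between the middle two points $\lambda r'$ and $r'$.

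Between these points, $x(r)=r\omega(r)$ increases by at least $r'\omega_-/2$. So $x'(r_0)\ge\omega_-/2$ at some intermediate $r_0$. Use $t=x(r)-x(r_0)$ as a local parameter. The Taylor coefficients $\bz^{[n]}=[t^n]\bz$, $n<m$, are combinations of the selected vectors with $O(1)$ weights. Hence $\|\bz^{[0]}\wedge\dots\wedge\bz^{[m-1]}\|$ is at most a constant times the largest left-hand side of \eqref{eq:wedge}.

On the other hand, $z_l=z_l^{[0]}e^{j(tk_l+a(t)\tau_l)}$, where $a=\omega(r)-\omega(r_0)$ and $|z_l^{[0]}|=1$. The $l$-th entry of $\bz^{[n]}+b_1\bz^{[n-1]}+\dots+b_n\bz^{[0]}$ therefore has modulus $|Q(k_l,\tau_l)|/n!$ for some $Q\in\mathcal Q_n$. So $\bz^{[n]}$ is at distance at least $\sigma_n/n!$ from the span of its predecessors. Multiplying these distances proves \eqref{eq:wedge}.

\emph{Step 2: the volume bound.} Fix one of the finitely many tuples $r_1,\dots,r_m$. Let $\mathcal A$ be the set of $\ba$ that satisfy \eqref{eq:wedge} and $\Gamma_1\le\delta$. The Lipschitz map $\Phi=(\phi_{r_1},\dots,\phi_{r_m}):\mathbb R^{2L}\to\mathbb R^m$ sends $\mathcal A$ into $[0,\delta]^m$.

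Almost everywhere, $\Phi$ is differentiable and has positive entries, since the zero set of $\phi_r$ is a smooth one-parameter union of subspaces of real codimension two. At such a point, $\ba'\mapsto|\bz(r_i)^T\ba'|$ touches $\phi_{r_i}$ from above. Hence $d\phi_{r_i}=\Re(e_i\bz(r_i)^Td\ba)$ with $|e_i|=1$. The Gram matrix of these gradients is $\Re\mathbf H$, where $\mathbf H$ is the Hermitian Gram matrix of the $e_i\bz(r_i)$. By concavity of $\log\det$, on $\mathcal A$,
\[
\det\Re\mathbf H=\det\tfrac12(\mathbf H+\bar{\mathbf H})\ge\det\mathbf H\gtrsim\Delta^2.
\]
By the Cauchy--Binet formula, some $m\times m$ minor of $d\Phi$ has modulus $\gtrsim\Delta$.

Split $\mathcal A$ according to this minor, and fix the other $2L-m$ real coordinates. A point with nonzero Jacobian is isolated in its fiber, so by (T1) each fiber has $O(1)$ such points. The area formula shows that each slice has $m$-dimensional measure $\lesssim\delta^m/\Delta$. Integration against the Gaussian product density proves the lemma. $\hfill\blacksquare$

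\subsection{Bounding the Tail over the Angles}
\begin{lemma}\label{le:tail}
Let $H_n=\sum_{i=1}^n1/i$ and $0<s\le1$. Then $\Pr\{\sigma_n<s^n\}\lesssim s^{(L-3n)/2}$. If $L>n(3H_n+5)$, then $\Pr\{\sigma_n<s^n\}\lesssim s^{L/2}$.
\end{lemma}
\textit{Proof}: We use two observations. First, a monic polynomial of degree $q$ has modulus at most $u^q$ only within distance $u$ of its roots, and an interval of length $h^2$ in $\cos\theta$ has length $O(h)$ in $\theta$.

Second, let $S_1,\dots,S_L\subset[0,\pi]$ depend definably on $q$ real parameters. Define their \emph{endpoint set} as the union of $\prod_l\partial S_l$ over all parameter values, with boundaries taken in $\mathbb R$. It is definable and has dimension at most $q$. Every $\bt\in\prod_lS_l$ differs from one of its points by at most $|S_l|$ in coordinate $l$, for all $l$.

If $\sigma_n<s^n$, then for some $Q\in\mathcal Q_n$ and all $l$,
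\[
\theta_l\in S_{n,l}=\{\theta:|Q(\cos\theta,\tau_l)|\le s^n\},\qquad|S_{n,l}|\lesssim\sqrt s.
\]
The endpoint set $\mathcal X_n$ of these sets has dimension at most $3n$. By (T3), $O(s^{-3n/2})$ cubes of side $O(\sqrt s)$ cover the event. This proves the first bound.

For the second bound, expand $Q$ about $k=\pm1$:
\[
Q^\pm(v,\tau)=\frac{Q(\pm(1-sv),\tau)}{(\mp s)^{n}}=\sum_{i=0}^nq^\pm_i(\tau)v^{n-i}.
\]
Here $q_0^\pm=1$. Let $A^\pm\ge1$ be the largest modulus of a coefficient of $Q^\pm$. We treat the case $A^+\le A^-$, as the other is symmetric. Fix $A\in\{1,2,4,\dots\}$ and consider those $Q$ with $A\le A^+<2A$. Put $v=(1-\cos\theta)/s$ and
\[
h_p=\sqrt s\,A^{\frac1{2(p+1)}}\ \ (0\le p<n),\qquad h_n=\sqrt s\,A^{-\frac1{2n}}.
\]

\emph{Step 1: coarse scales.} For $0\le p<n$, let $T_p=\sum_{i\le p}q_i^+(\tau)v^{p+1-i}$, which is monic of degree $p+1$. We claim that $|T_p(v_l,\tau_l)|\le CA$ for all $l$. For $v_l\le1$ this is clear. For $v_l>1$ it follows from $|Q^+(v_l,\tau_l)|\le1$ and
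\[
T_p=v^{p+1-n}Q^+-\sum_{i>p}q_i^+v^{p+1-i}.
\]
The sets $\{\theta:|T_p(v,\tau_l)|\le CA\}$ have measure $O(h_p)$ and depend on only $3p$ parameters. So $\bt$ is within $O(h_p)$ of their endpoint set $\mathcal X_p$, which has dimension at most $3p$. The $\mathcal X_p$ form definable families in $(s,A)$.

\emph{Step 2: the finest scale.} We claim that $|S_{n,l}|\lesssim h_n$ for all but $2n$ indices $l$. The delays are distinct and $\deg q_i^\pm\le n$. By Lagrange interpolation, for each sign we have $\max_i|q_i^\pm(\tau_l)|\gtrsim A$ for all but $n$ indices. Take $l$ outside both exceptional sets, and factor
\[
Q^+(w^2,\tau_l)=\prod_{i=1}^n(w^2-\zeta_i^2).
\]
Vieta's formulas give $\prod_i\max(1,|\zeta_i|^2)\gtrsim A$.

Suppose $w\ge0$ and $|Q^+(w^2,\tau_l)|\le1$, and let $\epsilon$ be the distance from $w$ to the nearest $\pm\zeta_i$. Each factor has modulus at least $\epsilon\max(\epsilon,w)$, so $\epsilon\le1$ and $\epsilon w\le1$. Each factor is therefore at least $\epsilon^2\max(1,w^2)$ in modulus. If $|\zeta_i|\ge2\max(1,w)$, it is also at least $\frac34|\zeta_i|^2$. In every case,
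\[
|w^2-\zeta_i^2|\ge\tfrac14\epsilon^2\max(1,|\zeta_i|^2).
\]
Multiplying over $i$ gives $\epsilon\lesssim A^{-1/(2n)}$. Now take $w=\sqrt v$. Since $\sqrt s\,w=\sqrt{1-\cos\theta}$ is bi-Lipschitz on $[0,\pi/2]$, the part of $S_{n,l}$ in that interval has measure $O(h_n)$. The same argument with $Q^-$ covers $[\pi/2,\pi]$.

\emph{Step 3: covering.} By Step 1 with $p=0$, the vectors $\bt$ under consideration lie in $O(1)$ cubes of side $h_0$. For $p=1,\dots,n$ in turn, enlarge each current cube by a constant factor and apply (T3) to the part of $\mathcal X_p$ inside it. At the last step this captures the required points of $\mathcal X_n$, because $\sqrt s\le h_{n-1}$. The final number of cubes of side $h_n$ is
\[
\lesssim\prod_{p=1}^n\Big(\frac{h_{p-1}}{h_p}\Big)^{3p}=\prod_{p=0}^{n-1}\Big(\frac{h_p}{h_n}\Big)^3=A^{3(H_n+1)/2}.
\]
By Step 2, $\bt$ lies in a box around one of these cubes. At most $2n$ sides of the box are $O(\sqrt s)$ and the rest are $O(h_n)$. There are $O(1)$ choices of the long sides. The total volume is therefore
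\[
\lesssim s^{L/2}A^{(3H_n+5-L/n)/2}.
\]
When $L>n(3H_n+5)$, the sum over $A=1,2,4,\dots$ converges. $\hfill\blacksquare$

\subsection{Completing the Proof}
Let $L\ge243$ and $m=m(L)\ge16$. If $m=16$, then $m(3H_m+5)<242.3<L$. If $m\ge17$, then $3H_m+5<m-1$, so again $L>m(m-1)>m(3H_m+5)$. Put $\eta=\min_{1\le n\le m}\sigma_n^{1/n}$. Lemma~\ref{le:tail} gives $\mathbb E\eta^{-b}<\infty$ for $0\le b<L/2$. Lemma~\ref{le:cond} supplies the other hypothesis of Lemma~\ref{le:avg}, with $\gamma=1$ and $x=L$. Hence $P_1(\delta)\le\delta^{(\psi(L)+1)/2-o(1)}$, which proves \eqref{eq:d1}.

For any $L\ge10$, the number $x=L-3m(L)$ is positive. The same argument with this $x$ and the first bound of Lemma~\ref{le:tail} proves the last assertion. $\hfill\blacksquare$

\section{Proof of Theorem~\ref{th:rich}}\label{app:rich}
\subsection{Preliminary}
Subtracting $\tau_{\max}/2$ from the delays does not change $|g|$. We may therefore assume that the spectral measure is symmetric. Then $G=U+jV$, where $U$ and $V$ are i.i.d.\ real Gaussian fields. They extend to entire functions, with second moments at most $e^{C\|\bp\|}$ on $\mathbb C^2$. Standard facts about Gaussian measures are taken from~\cite{lifshits}.

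Fix $b>0$ such that the spectral density is bounded below on $[-b,b]^2$ and $b\omega_+\max(1,W)\le1$. Let
\[
\Psi_n(x,y)=\big(\sinc(bx/n)\sinc(by/n)\big)^n.
\]
If $|bx|,|by|\le n$, with $x,y$ complex, then $|\Psi_n|\ge0.8^{2n}$. Let $\Pi$ be a product of $i-1$ linear forms with bounded coefficients, and let $n\ge i$. Rescaling and using $(|x|+|y|)|\sinc x\sinc y|\le2$ gives $\|\Pi\Psi_n\|_{L^2}\le(Cn)^i$. By the Paley--Wiener theorem, the spectrum of $\Pi\Psi_n$ lies in $[-b,b]^2$. Its Cameron--Martin norm therefore satisfies
\begin{equation}
\|\Pi\Psi_n\|_{\mathcal H}\le(Cn)^i.\label{eq:cm}
\end{equation}

\v{S}id\'ak's inequality~\cite{sidak} states that $\Pr\{|X_i|\le t_i\ \forall i\}\ge\prod_i\Pr\{|X_i|\le t_i\}$ for centered jointly Gaussian $X_i$. We combine it with the following bound, for a standard normal $X$, $\lambda\ge\log2$ and $u\ge1$:
\begin{equation}
\prod_{i\ge0}\Pr\{|X|\le e^{i\lambda-u}\}\ge\exp\Big(-\frac{u^2}{2\lambda}-Cu\Big).\label{eq:prod}
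\end{equation}
Indeed, the factors with $i\lambda\le u$ are at least $ce^{i\lambda-u}$, and the product of the others is bounded below.

\subsection{Upper Bounds on the Outage Probability}
Take distinct ports $r_1,\dots,r_m$. The constants below do not depend on $m$ or on the ports. The real function
\[
F_i(x,y)=\Psi_i(x,y)\prod_{s<i}(x-r_sy)
\]
vanishes on rays $1,\dots,i-1$. By \eqref{eq:cm}, $f_i(\omega)=F_i(r_i\omega,\omega)/\|F_i\|_{\mathcal H}$ satisfies
\[
|f_i|\ge\beta_i:=(Ci)^{-i}\prod_{s<i}|r_i-r_s|\quad\text{on }\mathcal B.
\]
It also satisfies $|f_i|\le C$ on the complex disc $|\omega-\omega_c|\le B$, as it comes from a unit vector of $\mathcal H$. The product $\Sigma=\prod_i\beta_i$ does not depend on the order of the ports.

Write $G=\zeta_iF_i/\|F_i\|_{\mathcal H}+G_i$, where $\zeta_i\sim\mathcal{CN}(0,1)$ is independent of $G_i$. The $\sigma$-field $\mathcal F_{i-1}$ generated by the first $i-1$ rays is determined by $G_i$.

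Let a tilde denote the Taylor polynomial in $\omega$ of degree $D=\lceil3\ell\rceil$ at $\omega_c$, and put $g_i=g(r_i,\cdot)$. Except with probability $e^{-c/\delta^2}$, we have $|g(r,\omega)|\le1/\delta$ on the disc for all $r$. In that case $|g_i-\tilde g_i|\le2^{-D}/\delta\le\delta$ on $\mathcal B$. The set
\[
E_i=\{\omega\in\mathcal B:|\tilde g_i(\omega)|\le2\delta\}
\]
has at most $D+1$ components. For small $\delta$ and every $\mathcal F_{i-1}$-measurable $\omega$, we claim
\begin{align}
\Pr\{\omega\in E_i\mid\mathcal F_{i-1}\}&\le(4\delta/\beta_i)^2,\label{eq:pt}\\
\Pr\{E_i\ne\emptyset\mid\mathcal F_{i-1}\}&\le CD\delta/\beta_i.\label{eq:cv}
\end{align}
Both are trivial unless $\epsilon=4\delta/\beta_i\le1$, in which case $|\tilde f_i|\ge\beta_i-C2^{-D}\ge\beta_i/2$ on $\mathcal B$. Given $G_i$, we have $\tilde g_i=\zeta_i\tilde f_i+h$ for a fixed polynomial $h$. So $\omega\in E_i$ forces $\zeta_i$ to be within $\epsilon$ of $-h(\omega)/\tilde f_i(\omega)$, which proves \eqref{eq:pt}.

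The real and imaginary parts of the curve $-h/\tilde f_i$ are rational of degree at most $2D$. The curve thus splits into $O(D)$ arcs that are monotone in both coordinates. The $\epsilon$-neighborhood of such an arc has area $O(\epsilon)$ in every unit square, and hence Gaussian measure $O(\epsilon)$. This proves \eqref{eq:cv}.

Outside the exceptional event, $\Gamma_1\le\delta$ makes every $E_i$ nonempty. Therefore
\begin{equation}
P_1(\delta)\le(CD)^m\delta^m/\Sigma+e^{-c/\delta^2}.\label{eq:P1}
\end{equation}
Likewise, $\Gamma_2\le\delta$ makes the $E_i$ intersect pairwise. Draw an arc $i\to i'$ if $E_{i'}$ contains the left endpoint of a component of $E_i$. By the endpoint property, this digraph contains a tournament, and every tournament has a Hamiltonian path~\cite{redei}. For each of the $m!$ orders, apply \eqref{eq:cv} to the first port, and apply \eqref{eq:pt} to each later port at the endpoints of its predecessor. This gives, for $N\ge2$,
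\begin{equation}
P_N(\delta)\le m!\,(CD)^m\delta^{2m-1}/\Sigma^2+e^{-c/\delta^2}.\label{eq:P2}
\end{equation}

With $m=M$, these are the upper bounds needed in (a). For (b), take $r_i=iW/m$. Since $(i-1)!/m^{i-1}\ge e^{-m}$, we have $\log\Sigma\ge-\frac12m^2\log m-Cm^2$. The choice $m=\lfloor\ell/\log\ell\rfloor$ in \eqref{eq:P1} and \eqref{eq:P2} gives the upper bounds on $P_1$ and $P_N$. The bound on $P_0$ follows from \eqref{eq:chain}.

\subsection{Constructing a Fade Curve}
Let $R$ be large, $n=\lceil bR\rceil+1$, $y'=y-\omega_c$, and $\rho=e^{-C_1R}$ with a large constant $C_1$. Put $F=n^{-2}y'\Psi_n(x,y')$. By \eqref{eq:cm} and stationarity, $\|F\|_{\mathcal H}\le C$. Also $|F|\ge\rho e^{-CR}>\rho^{3/2}$ for $|x|\le R$ and $|y'|=\rho$.

The coefficient of $x^i(y')^s$ in $U$ has standard deviation at most $\tau_{\max}^s/(i!\,s!)\le e^{CR}(4R)^{-i}4^{-s}$. Let $\mathcal S$ be the symmetric set of real power series whose coefficients are bounded in modulus by $\rho^{3/2}2^{-i-s-2}R^{-i}\rho^{-s}$. The ratio of this bound to the standard deviation is at least
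\[
\tfrac14e^{-CR}\rho^{3/2-s}2^{i+s}.
\]
For $s\ge2$ the ratio exceeds $2^{i+s}$, so these coefficients together contribute a constant factor in \v{S}id\'ak's inequality. For $s=0,1$ we use \eqref{eq:prod} with $u=O(R)$. Hence $\Pr\{U\in\mathcal S\}\ge e^{-CR^2}$. The Cameron--Martin inequality for symmetric sets gives
\begin{equation}
\Pr\{U-F\in\mathcal S\}\ge e^{-C\|F\|_{\mathcal H}^2}\Pr\{U\in\mathcal S\}\ge e^{-CR^2}.\label{eq:U}
\end{equation}

On this event, $|U-F|\le\rho^{3/2}$ for complex $|x|\le R$ and $|y'|\le\rho$. By Rouch\'e's theorem, $U(x,\cdot)$ has exactly one zero $w(x)$ within distance $\rho$ of $\omega_c$. This zero is holomorphic in $x$, and it is real for real $x$ by uniqueness. Put $X_0=\omega_+W$. The curve $(x,w(x))$, $0\le x\le X_0$, meets every ray, because $x/w(x)$ runs continuously from $0$ to at least $W$.

\subsection{Lower Bounds on the Outage Probability}
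For (b), take $R=\ell/\log\ell$ and condition on a field $U$ in the event \eqref{eq:U}. Then $V(x,w(x))=\sum_iv_ix^i$ is a centered Gaussian series. By Cauchy's estimate, $v_i$ has standard deviation at most $e^{CR}R^{-i}$. If $|v_i|\le\delta2^{-i-1}X_0^{-i}$ for all $i$, then $|G|\le\delta$ on the curve, so $\Gamma_1\le\delta$.

Apply \v{S}id\'ak's inequality and \eqref{eq:prod} with $u=\ell+O(R)$ and $\lambda=\log(R/(2X_0))$. The conditional probability is at least $\exp(-(1+o(1))\ell^2/(2\log\ell))$. Since $R^2=o(\ell^2/\log\ell)$, the same lower bound holds for $P_1$. The same estimate applied to the independent series $U(x,\omega_c)$ and $V(x,\omega_c)$ gives $P_0\ge\exp(-(1+o(1))\ell^2/\log\ell)$. The bound for $P_N$ follows from \eqref{eq:chain}.

For (a), fix a large $R$, so that the event \eqref{eq:U} has positive probability. Given $U$ in this event, \v{S}id\'ak's inequality for $V$ at one crossing point on each of the $M$ rays gives $P_1\gtrsim\delta^M$.

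Finally, let $N\ge2$ and condition only on the restriction of $U$ to the first ray. With positive probability it has a zero. Let $\omega^*$ be the smallest one, and put $\bp_i=(r_i\omega^*,\omega^*)^T$. The $2M-1$ variables $U(\bp_2),\dots,U(\bp_M),V(\bp_1),\dots,V(\bp_M)$ are conditionally Gaussian. Their law is nondegenerate, because $F_2,\dots,F_M$ vanish on the first ray and the matrix $[F_i(\bp_s)]$ is triangular with nonzero diagonal. Their conditional density at the origin is therefore positive. Fatou's lemma gives
\[
\liminf_{\delta\to0}\delta^{1-2M}\Pr\{\Gamma_*\le\delta\}>0,
\]
and \eqref{eq:chain} completes the proof. $\hfill\blacksquare$

\begin{thebibliography}{99}
\bibitem{wong} K.-K. Wong, A.~Shojaeifard, K.-F. Tong, and Y.~Zhang, ``Fluid antenna systems,'' \emph{IEEE Trans. Wireless Commun.}, vol.~20, no.~3, pp. 1950--1962, 2021.
\bibitem{new} W.~K. New, K.-K. Wong, H.~Xu, K.-F. Tong, and C.-B. Chae, ``Fluid antenna system: New insights on outage probability and diversity gain,'' \emph{IEEE Trans. Wireless Commun.}, vol.~23, no.~1, pp. 128--140, 2024.
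\bibitem{shen} Y.~Shen, ``Certified outage dimensioning of fluid antenna receivers: Required SNR, aperture, and port count,'' arXiv:2610.13094, 2026.
\bibitem{wu} T.~Wu \emph{et al.}, ``How many independent modes does a fluid antenna have? A closed-form outage analysis via equivalent degrees of freedom,'' arXiv:2605.19612, 2026.
\bibitem{siri} G.~Siriwardana, P.~J. Smith, H.~A. Suraweera, and R.~Senanayake, ``Analysis of fluid antenna systems with continuous positioning and spatial correlation,'' arXiv:2605.16920, 2026.
\bibitem{wuzheng} T.~Wu and J.~Zheng, ``A Gaussian process framework for outage analysis in continuous-aperture fluid antenna systems,'' arXiv:2603.20846, 2026.
\bibitem{aurzada} F.~Aurzada, I.~A. Ibragimov, M.~A. Lifshits, and J.~H. van Zanten, ``Small deviations of smooth stationary Gaussian processes,'' arXiv:0803.4238, 2008.
\bibitem{zhu} L.~Zhu, W.~Ma, Z.~Xiao, and R.~Zhang, ``Performance analysis and optimization for movable antenna aided wideband communications,'' arXiv:2401.08974, 2024.
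\bibitem{hong} H.~Hong \emph{et al.}, ``Fluid antenna system empowering 5G NR,'' arXiv:2503.05384, 2025.
\bibitem{dong} X.~Dong, K.~Wan, S.~Li, R.~C. Qiu, and G.~Caire, ``Frequency-space channel estimation and spatial equalization in wideband fluid antenna system,'' arXiv:2503.02004, 2025.
\bibitem{nye} J.~F. Nye and M.~V. Berry, ``Dislocations in wave trains,'' \emph{Proc. R. Soc. Lond. A}, vol.~336, pp. 165--190, 1974.
\bibitem{jakes} W.~C. Jakes, Ed., \emph{Microwave Mobile Communications}. Wiley, 1974.
\bibitem{alon} N.~Alon, ``Piercing $d$-intervals,'' \emph{Discrete Comput. Geom.}, vol.~19, pp. 333--334, 1998.
\bibitem{ax} J.~Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol.~93, pp. 252--268, 1971.
\bibitem{zilber} B.~Zilber, ``Exponential sums equations and the Schanuel conjecture,'' \emph{J. London Math. Soc.}, vol.~65, pp. 27--44, 2002.
\bibitem{aoyagi} M.~Aoyagi and S.~Watanabe, ``Resolution of singularities and the generalization error with Bayesian estimation for layered neural network,'' \emph{IEICE Trans.}, vol. J88-D-II, pp. 2112--2124, 2005.
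\bibitem{nazarov} F.~L. Nazarov, ``Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type,'' \emph{St. Petersburg Math. J.}, vol.~5, pp. 663--717, 1994.
\bibitem{dries} L.~van den Dries and C.~Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, pp. 497--540, 1996.
\bibitem{yomdin} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834. Springer, 2004.
\bibitem{forrester} P.~J. Forrester and S.~O. Warnaar, ``The importance of the Selberg integral,'' \emph{Bull. Amer. Math. Soc.}, vol.~45, pp. 489--534, 2008.
\bibitem{lifshits} M.~A. Lifshits, \emph{Gaussian Random Functions}. Kluwer, 1995.
\bibitem{sidak} Z.~\v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol.~62, pp. 626--633, 1967.
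\bibitem{redei} L.~R\'edei, ``Ein kombinatorischer Satz,'' \emph{Acta Litt. Sci. Szeged}, vol.~7, pp. 39--43, 1934.
\end{thebibliography}

\end{document}
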